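# Variance Reduction with Neighbors: Nearly Optimal Rates for Every Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduced methods minimize an average of $n$ smooth convex losses with about $n+\sqrt{nL/\mu}$ gradient evaluations, which is optimal when the losses are unrelated. In learning problems, nearby data points have similar losses. We determine how much this can help. For every metric on the data that bounds the differences between the Hessians of the losses, the complexity is $n+\sqrt{\Lambda/\mu}$, up to subpolynomial factors and the logarithm of the accuracy. Here $\Lambda$ is the larger of $L$ and $\max_k kM(k)$, where $M(k)$ is the average $k$-median cost of the data. The algorithm converges linearly to the exact minimizer. The lower bound holds for each metric separately and for all randomized algorithms. We also characterize when a given accuracy can be reached in less than one epoch.

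## 1 Introduction

We study regularized risk minimization over a closed convex set $\mathcal W\subseteq\mathbb R^D$:
$$
w^*=\operatorname*{argmin}_{w\in\mathcal W}f(w),\qquad f(w)=\frac1n\sum_{i=1}^nf_i(w)+\frac\mu2\|w\|^2. \tag{1}
$$
Each $f_i$ is twice continuously differentiable with $0\preceq\nabla^2f_i\preceq LI$ on $\mathcal W$, and $\kappa:=L/\mu\ge1$. One *call* returns $f_i(w)$ and $\nabla f_i(w)$ for a chosen index $i$ and point $w\in\mathcal W$. SVRG and SAGA [11, 7] need $O((n+\kappa)\log(1/\epsilon))$ calls. Acceleration replaces $\kappa$ by $\sqrt{n\kappa}$ [1, 13], and this term cannot be improved in general [24].

The hard instances of [24] consist of unrelated losses. Hofmann, Lucchi, Lacoste-Julien and McWilliams [9] proposed sharing gradient information between neighboring data points. Their method gains in the first epochs and then stalls at an error set by the size of the neighborhoods. Two questions remain. Can neighbors improve the optimal linear rate itself? And what is the largest possible gain on a given data set?

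We describe the data by a known pseudometric $\delta$ on $\{1,\dots,n\}$ such that
$$
\|\nabla^2f_i(w)-\nabla^2f_j(w)\|\le\delta_{ij}\qquad\text{for all }w\in\mathcal W. \tag{2}
$$
Both examples of [9], ridge and logistic regression, satisfy (2) with a multiple of the Euclidean distance between data points (Section 4). We may assume $\delta_{ij}\le L$. The choice $\delta_{ij}=L$ for all $i\ne j$ imposes no restriction. Define
$$
M(k):=\min_{Z\subseteq\{1,\dots,n\},\ |Z|\le k}\ \frac1n\sum_{i=1}^n\delta(i,Z),\qquad
\Lambda_k:=\max\Big\{L,\ \max_{j\le k}jM(j)\Big\},\qquad\Lambda:=\Lambda_n .
$$
Then $L\le\Lambda\le nL$.

Fix $\delta$, $L$ and $\mu$. Let $T(\epsilon)$ be the least number of calls with which a randomized algorithm achieves $\|w-w^*\|\le\epsilon\|w_0-w^*\|$ with probability at least $2/3$. This is required in every dimension, for every starting point $w_0\in\mathcal W$ and every problem satisfying (1) and (2). Our main result is that, **for every metric $\delta$** and every $\epsilon\le1/4$,
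$$
c\left(n+\sqrt{\frac\Lambda\mu}\,\frac{\log(1/\epsilon)}{\log 2n}\right)\ \le\ T(\epsilon)\ \le\ \Xi(n)\left(n+\sqrt{\frac\Lambda\mu}\right)\log\frac1\epsilon . \tag{3}
$$
Here and below, $c$ and $C$ are positive absolute constants, and
$$
b:=\log(20n\kappa),\qquad\Xi(k):=b^C\exp\big(C\sqrt{\log k\,\log b}\big).
$$
The overhead satisfies $\Xi(k)\le k^\gamma b^{O(1/\gamma)}$ for every $\gamma\in(0,1]$.

The closest earlier results concern special geometries. Allen-Zhu, Yuan and Sridharan [2] exploit one level of clustering, with an accelerated dual method for ridge regression and a variant of SVRG. Jadbabaie, Makur and Shah [10] interpolate gradients over low-dimensional data. A single similarity constant $\bar\delta$ is standard in distributed optimization [22]. There, gradient sliding [12] needs $\tilde O(n+\sqrt\kappa+n\sqrt{\bar\delta/\mu})$ calls. Lin, Han, Ye and Zhang [14] need $\tilde O(n+n^{3/4}\sqrt{\bar\delta/\mu})$ communications under a weaker, averaged assumption. In this special case, (3) gives $n+\sqrt\kappa+\sqrt{n\bar\delta/\mu}$ calls in total, up to the stated factors.

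We make four contributions. First, we give a recursive algorithm that uses neighborhoods at all scales and has no error floor. Second, we prove that a sample drawn neighborhood by neighborhood hardly overfits, even when the regularization is far too weak for the usual stability bounds. Third, we prove the lower bound in (3), so that $\Lambda$ describes the problem and not only our algorithm. Fourth, when gradients are also similar, we identify the number of points that replaces $n$ at a given accuracy.

## 2 Memorization at All Scales

### 2.1 Algorithms

The algorithm reduces a weighted data set to smaller ones, in the spirit of recursive preconditioning [23]. Fix an integer $k\in[1,n]$. For (3) we take $k=n$.

**Parameters.** Let $q$ be the least power of two with $q\ge4\exp(\sqrt{\log k\log b})$. Set
$$
\eta=\frac1{220q^2},\quad\tau=\frac\eta{32\kappa},\quad r=\Big\lceil\frac{3q\log(1/\tau)}{\eta^2}\Big\rceil,\quad\xi=\frac{c_0}{(nq\kappa)^5},\quad K=C_0q^2rb^2,
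$$
where $c_0$ is a small and $C_0$ a large absolute constant. Both $\log(1/\tau)$ and $\log(1/\xi)$ are $O(b)$.

**Subproblems.** A subproblem with *weights* $p$ and *curvature* $\lambda\ge\mu$ is a function
$$
\Psi(w)=\sum_ip_if_i(w)+\frac\lambda2\|w\|^2+\text{an affine function},\qquad w\in\mathcal W,
$$
where $p$ is a probability vector. Let $u$ be its minimizer. Let $|\partial\Psi|(w)$ be the norm of its shortest subgradient, including the normal cone of $\mathcal W$. Strong convexity gives
$$
\|w-u\|\le|\partial\Psi|(w)/\lambda,\qquad\Psi(w)-\Psi(u)\le|\partial\Psi|(w)^2/(2\lambda). \tag{4}
$$
A *solve* started at $w_0\in\mathcal W$ returns a point $w\in\mathcal W$ with $|\partial\Psi|(w)\le\xi\lambda\|w_0-u\|$.

**Levels.** Put $m_\ell=(q/2)^\ell$ and $\lambda_\ell=q\Lambda_k/m_\ell^2$, and let $J$ be the first level with $m_J\ge k$. Since $M$ is nonincreasing, $M(m_\ell)/m_\ell\le\lambda_\ell$ for all $\ell\le J$.

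Let $Z_\ell$ be a set of centers attaining $M(m_\ell)$. Let $\omega_i$ be the least power of two that is at least
$$
1+\sum_{\ell=0}^J\frac{\delta(i,Z_\ell)}{M(m_\ell)}\qquad(0/0:=0).
$$
The average of $\omega$ is at most $B:=2(J+2)=O(b)$, and $\omega$ takes $O(b)$ values. A probability vector $p$ belongs to *level $\ell$* if

- it has at most $Km_\ell$ nonzero entries,
- each nonzero entry is $2^a/n$ for an integer $a\ge0$, and
- $\sum_ip_i\omega_i\le B$.

**Neighborhoods and Blocks.** Let $p$ belong to level $\ell\ge1$. Set aside the points with $p_i\omega_i>2qB/(Km_\ell)$. Classify the rest of the support by $p_i$, by $\omega_i$ and by the nearest center in $Z_\ell$. Cut each class into *neighborhoods* of exactly $qr$ points, and set aside the remainder. Cut each neighborhood into $r$ *groups* of $q$ points.

A *random split* distributes each group among blocks $S_1,\dots,S_q$ by a uniformly random bijection, independently across groups. The weights of block $s$ are $qp_i$ on $S_s$, $p_i$ on the points set aside, and zero elsewhere.

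**Lemma 1.** *The weights of every block belong to level $\ell-1$. A neighborhood of total weight $P$ and diameter $\bar\delta$ satisfies $P\bar\delta\le\lambda_\ell/2$.*

**Memory.** The algorithm keeps $q$ pivots $v_1,\dots,v_q\in\mathcal W$. Each point $i$ in a neighborhood has a label $s(i)$, and each group contains every label once. Initially all pivots equal $w_0$. We memorize the gradient of $f_i$ at its pivot and define
$$
h_i(w):=D_{f_i}(w,v_{s(i)})\ge0,\qquad D_\phi(z,y):=\phi(z)-\phi(y)-\langle\nabla\phi(y),z-y\rangle .
$$
With the first sum running over all points in neighborhoods, put
$$
H:=\sum_ip_ih_i,\qquad\Phi_0:=\Psi-H,\qquad\Phi_s:=\Phi_0+q\sum_{i\in S_s}p_ih_i .
$$
Thus $\Phi_0$ is a lower model of $\Psi$, as in SDCA and MISO [21, 16]. Each $\Phi_s$ with $s\ge1$ is a subproblem of level $\ell-1$ and curvature $\lambda$, and $\frac1q\sum_{s=1}^q\Phi_s=\Psi$.

**Rounds.** For $\ell\ge1$ and $\lambda\ge\lambda_\ell$, a solve repeats the following round. All inner solves start at $v_1$.

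1. Draw a random split.
2. Solve $\Phi_1$, and call the result $z$.
3. For each $s$, solve $\Phi_s+\frac{q^2\lambda}2\|\cdot-z\|^2$, and call the result $v_s^+$.
4. Replace each $v_s$ by $v_s^+$, and give the points of $S_s$ the label $s$.
5. Take a projected gradient step on $\Psi$ from $v_1$, with step size $1/(L+\lambda)$, to obtain $w$. Return $w$ if $|\partial\Psi|(w)\le\frac\xi2\lambda\|w-w_0\|$.

Step 2 locates the minimizer from a single block. Step 3 refreshes the whole memory, much as in progressive hedging [20]. The extra curvature makes each of its $q$ solves about $q$ times cheaper than Step 2.

At level $0$ with $\lambda\ge\lambda_0\ge L$, we use projected gradient descent.

**Acceleration.** When $\lambda<\lambda_\ell$, we apply the accelerated proximal point reduction of [8, 15] with $\lambda'=\lambda_\ell$, in the following form.

**Lemma 2.** *Let $\mu\le\lambda<\lambda'\le qnL$. A solve with curvature $\lambda$ reduces to one gradient of $\Psi$ and $O(b\sqrt{\lambda'/\lambda})$ solves with the same weights and curvature $\lambda+\lambda'$.*

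### 2.2 Analysis

The Appendix contains the proofs of all lemmas and theorems.

**Self-Bounding.** Analyses of variance reduction, including that of [9], rest on the inequality $\|\nabla h_i\|^2\le2Lh_i$. We would like to replace $L$ by the distance to a neighbor. However, $f_i-f_j$ is not convex, so it obeys no such inequality. Nor can we use a local Hessian norm, since Hessians may change abruptly. We instead average the curvature along the segment to the pivot.

**Lemma 3.** *Let $h=D_{f_i}(\cdot,v)$ with $v\in\mathcal W$, and define*
$$
h^\sharp(y):=\int_\tau^{1-\tau}\frac{h(v+t(y-v))}{t^2(1-t)}\,dt .
$$
*Then $h^\sharp$ is convex on $\mathcal W$ and $0\le h^\sharp\le2\log(1/\tau)\,h$. For all $y,z\in\mathcal W$,*
$$
h(z)\ge(1-\eta)h(y)-\frac1\eta D_{h^\sharp}(z,y)-4\tau L\big(\|y-v\|^2+\|z-v\|^2\big).
$$

The algorithm never evaluates $h^\sharp$. Its role is that neighbors with the same pivot have nearly the same divergence $D_{h^\sharp}$, and divergences telescope along a martingale, a device familiar from [19]. The $r$ samples of a neighborhood therefore pay for their common curvature only once.

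**Lyapunov Function.** We combine the error of the lower model with the distance of the pivots:
$$
\mathcal L:=\Gamma+\frac\lambda q\sum_{s=1}^q\|v_s-u\|^2,\qquad\Gamma:=\Psi(u)-\min_{\mathcal W}\Phi_0\ge0 .
$$
In the next two lemmas $\lambda\ge\lambda_\ell$, and expectations are conditional on the state before the round.

**Lemma 4.** *Let $\hat w_s$ be the exact minimizer of $\Phi_s$. Then*
$$
\mathcal E:=\mathbf E\big[\Psi(\hat w_s)-\Phi_s(\hat w_s)\big]\le5\eta\,\mathcal L .
$$

This is the central estimate. A stability argument alone [6] would need $\lambda$ to exceed $L$ times the weight of a sampled point. Lemma 4 needs only that $\lambda$ exceed twice the weight of a neighborhood times its *diameter*.

**Convergence Analysis.** Lemma 4 makes every round a contraction.

**Lemma 5.** *One round gives $\mathbf E\,\mathcal L^+\le\mathcal L/2$.*

**Theorem 1.** *A solve at level $J$ with curvature $\mu$ takes at most $\Xi(k)\big(k+\sqrt{\Lambda_k/\mu}\big)$ calls in expectation. In particular, for $\epsilon\le1/4$, problem (1) is solved to*
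$$
\|w-w^*\|\le\epsilon\|w_0-w^*\|,\qquad f(w)-f(w^*)\le\tfrac12\epsilon^2\mu\|w_0-w^*\|^2
$$
*with an expected number of calls at most $\Xi(n)\big(n+\sqrt{\Lambda/\mu}\big)\log(1/\epsilon)$.*

Markov's inequality gives the upper bound in (3). The centers depend only on $\delta$ and cost no calls. Constant-factor approximate $k$-medians, computable in polynomial time [17], serve equally well: their costs replace $M$ throughout.

## 3 The Limits of Sharing

### 3.1 A Lower Bound for Every Metric

If $j$ centers summarize the data poorly, then the data contain many regions on which the losses can be chosen independently. The proof combines the radii of Mettu and Plaxton [17, 4] with ball growing [3]. Put $\nu=\lfloor\log_2n\rfloor+1$.

**Lemma 6.** *Suppose $M(j)>0$, and let $\theta=M(j)/(2j)$. There are $m\ge j/(12\nu)$ functions $a_1,\dots,a_m:\{1,\dots,n\}\to[0,L]$ with disjoint supports, each $1$-Lipschitz for $\delta$ and each of average $\theta$.*

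On each region we place a copy of Nesterov's chain [18], hidden by a random rotation as in [24].

**Theorem 2.** *For every pseudometric $\delta\le L$ and every $\epsilon\le1/4$, the lower bound in (3) holds. It holds already when $\mathcal W$ is a ball with $w^*$ in its interior.*

### 3.2 Less Than One Epoch

Condition (2) says nothing about the linear parts of the losses, so it cannot remove the term $n$. The early gains in [9] come from similar gradients. We therefore also assume, for a known $R$, that
$$
\|w_0-w^*\|\le R,\qquad\|\nabla f_i(w^*)-\nabla f_j(w^*)\|\le R\,\delta_{ij}. \tag{5}
$$
Let $T_R(\epsilon)$ be the complexity of reaching $\|w-w^*\|\le\epsilon R$ with probability at least $2/3$ under (2) and (5). Define
$$
n_\epsilon:=\min\{k\ge1:\ M(k)\le\epsilon\mu\sqrt k\}\le n .
$$

**Theorem 3.** *For every pseudometric $\delta\le L$ and every $\epsilon\le1/4$,*
$$
\frac c{\log^22n}\left(n_\epsilon+\sqrt{\frac{\Lambda_{n_\epsilon}}\mu}\right)\le T_R(\epsilon)\le\Xi(n_\epsilon)\left(n_\epsilon+\sqrt{\frac{\Lambda_{n_\epsilon}}\mu}\right)\log\frac1\epsilon .
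$$

At accuracy $\epsilon$, the data set thus behaves like one with $n_\epsilon$ points.

## 4 Examples

**Losses.** Let $\|x_i\|\le1$. For least squares, $L=1$ and $\delta_{ij}=\min\{1,2\|x_i-x_j\|\}$ are valid for all labels. For logistic regression on $\{\|w\|\le a\}$, we may take $L=1/4$ and
$$
\delta_{ij}=\min\{1/4,\ (1+a)\|y_ix_i-y_jx_j\|\}.
$$
In that case (5) holds with $w_0=0$ and $R=\max\{a,8\}$.

**Data Sets.** The table evaluates Theorem 1, omitting the factor $\Xi(n)\log(1/\epsilon)$.

| Geometry | Bound on $\Lambda$ | Calls |
|---|---|---|
| No information | $nL$ | $n+\sqrt{n\kappa}$ |
| $s$ clusters of diameter $\bar\delta$ | $sL+n\bar\delta$ | $n+\sqrt{s\kappa}+\sqrt{n\bar\delta/\mu}$ |
| Intrinsic dimension $d\ge1$, meaning $M(k)=O(Lk^{-1/d})$ | $O(Ln^{1-1/d})$ | $n+n^{1/2-1/(2d)}\sqrt\kappa$ |

Every finite intrinsic dimension lowers the exponent of $n$ in the term $\sqrt{n\kappa}$. For data on a curve of length $O(L)$, the complexity is essentially $n+\sqrt\kappa$. Under (5), the last row has $n_\epsilon=O((\kappa/\epsilon)^{2d/(d+2)})$.

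## 5 Conclusion

Neighborhood structure replaces $nL$ by $\Lambda$ in the optimal complexity of variance reduction, and the gain persists at every accuracy. When gradients are similar too, it also replaces $n$ by $n_\epsilon$. Both quantities are determined by the $k$-median costs of the given data.

Some gaps remain. The overhead $\Xi$ is subpolynomial but not polylogarithmic. Its constants are large, so we claim no practical speed-up for this algorithm. The factor $\log(1/\epsilon)$ on the term $n$ in (3) is not matched by our lower bound. Finally, the lower bounds range over all losses compatible with the metric, in high dimension, and a particular loss may be easier.

## A Appendix

Minima are over $\mathcal W$ unless stated otherwise, and we use $L\le\kappa\lambda$ throughout. If $x^+$ is the projected gradient step on $\Psi$ from $x\in\mathcal W$ with step size $1/(L+\lambda)$, then
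$$
\|x^+-u\|\le\frac L{L+\lambda}\|x-u\|,\qquad|\partial\Psi|(x^+)\le2L\|x-u\|. \tag{6}
$$
The first bound is the usual contraction. For the second, $\nabla\Psi(x^+)-\nabla\Psi(x)+(L+\lambda)(x-x^+)$ is a subgradient at $x^+$ of norm at most $L\|x-x^+\|$.

### Proof of Lemma 1

Since $\sum_ip_i\omega_i\le B$, at most $Km_\ell/(2q)$ points exceed the threshold. There are $O(b^2)m_\ell$ classes, and each leaves fewer than $qr$ points. For large $C_0$, these remainders total at most $Km_\ell/(2q)$. A block selects at most $Km_\ell/q$ further points. Its support therefore has size at most $2Km_\ell/q=Km_{\ell-1}$.

Both $p$ and $\omega$ are constant on each group, so $\sum_ip_i$ and $\sum_ip_i\omega_i$ are preserved. The weights keep their form because $q$ is a power of two.

Finally, a neighborhood containing $i$ has diameter $\bar\delta\le2\omega_iM(m_\ell)$. Hence
$$
P\bar\delta\le qr\cdot\frac{2qB}{Km_\ell}\cdot2M(m_\ell)\le\frac{M(m_\ell)}{2m_\ell}\le\frac{\lambda_\ell}2 .\qquad\square
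$$

### Proof of Lemma 2

The envelope $e(z)=\min_w\{\Psi(w)+\frac{\lambda'}2\|w-z\|^2\}$ is $\lambda'$-smooth and $\lambda/2$-strongly convex on $\mathbb R^D$, with minimizer $u$. Its gradient step of size $1/\lambda'$ is the minimizing point, denoted $\operatorname{prox}(z)$.

Put $\alpha=\sqrt{\lambda/(2\lambda')}$ and start from $x=y=w_0$. Nesterov's iteration
$$
z=\frac{x+\alpha y}{1+\alpha},\qquad x^+=\operatorname{prox}(z),\qquad y^+=x+\frac{x^+-x}\alpha
$$
satisfies $U^+\le(1-\alpha)U$ for $U=e(x)-e(u)+\frac\lambda4\|y-u\|^2$, from any pair $(x,y)$ [18, 5].

We compute $x^+$ by a solve started at the projection of $z$ onto $\mathcal W$. By (4), its error is at most
$$
\xi\|z-\operatorname{prox}(z)\|\le\xi\|z-u\|\le2\xi\sqrt{U/\lambda}.
$$
The function $\sqrt{e-e(u)}$ is $\sqrt{\lambda'/2}$-Lipschitz, so $\sqrt{U^+}$ is $(\sqrt\lambda/\alpha)$-Lipschitz in $x^+$. As $\xi\le\alpha^2/8$, the inexact step gives
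$$
\sqrt{U^+}\le(1-\alpha/2+2\xi/\alpha)\sqrt U\le(1-\alpha/4)\sqrt U .
$$
Initially $U\le\lambda'\|w_0-u\|^2$. After $O(b/\alpha)$ steps we have $\|x-u\|\le\frac\xi{2\kappa}\|w_0-u\|$. One projected gradient step completes the solve, by (6). $\square$

### Proof of Lemma 3

Translate so that $v=0$. Convexity gives $h(ty)\le th(y)$, which yields the bounds on $h^\sharp$. Also,
$$
\nabla^2h^\sharp(y)=\int_\tau^{1-\tau}\frac{\nabla^2f_i(ty)}{1-t}\,dt\succeq0 . \tag{7}
$$

Let $\Delta=z-y$. For $x\in\mathcal W$, Taylor's formula gives
$$
\langle\nabla h(x),\Delta\rangle=\int_0^1\Delta^\top\nabla^2f_i(tx)\,x\,dt,\qquad
h(x)=\int_0^1(1-t)\,x^\top\nabla^2f_i(tx)\,x\,dt .
$$
Apply Cauchy–Schwarz on $[\tau,1-\tau]$, and bound the Hessian by $L$ on the two end intervals. This gives
$$
|\langle\nabla h(x),\Delta\rangle|\le\sqrt{h(x)\,\Delta^\top\nabla^2h^\sharp(x)\Delta}+2\tau L\|x\|\|\Delta\|. \tag{8}
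$$

The claim is trivial if $h(z)\ge h(y)$. Otherwise $h(x_t)\le h(y)$ along the segment $x_t=y+t\Delta$. Write $Q_t=\Delta^\top\nabla^2h^\sharp(x_t)\Delta$. By convexity and (8),
$$
h(y)-h(z)\le2\big(h(y)-h(x_{1/2})\big)\le2\int_0^{1/2}\Big(\eta h(y)+\frac{Q_t}{4\eta}+2\tau L\|x_t\|\|\Delta\|\Big)dt .
$$
To finish, use $\int_0^{1/2}Q_t\,dt\le2\int_0^1(1-t)Q_t\,dt=2D_{h^\sharp}(z,y)$ and $\|x_t\|\|\Delta\|\le2(\|y\|^2+\|z\|^2)$. $\square$

### Proof of Lemma 4

Write $\Phi=\Phi_s$ and $\hat w=\hat w_s$. The block contains one independent uniform point from each group, so $\mathbf E\Phi=\Psi$ pointwise. Hence $\mathbf E\Phi(\hat w)\le\Psi(u)\le\mathbf E\Psi(\hat w)$. It follows that
$$
\Psi(u)-\mathbf E\Phi(\hat w)\le\mathcal E,\qquad
\lambda\,\mathbf E\|\hat w-u\|^2\le2\mathcal E,\qquad
\mathbf EH(\hat w)\le\mathcal E+\Gamma . \tag{9}
$$

Fix a neighborhood $\mathcal N$ of weight $P$ and diameter $\bar\delta$. Let $i_g$ be the point selected from its group $g$, and let $\bar h_g$ be the mean of the $h_i$ over that group. Let $\bar h$ and $\psi$ be the means of $h_i$ and $h_i^\sharp$ over $\mathcal N$, and put $a=\mathbf E\bar h(\hat w)$. Then $\mathcal E=\sum_{\mathcal N}\mathcal E_{\mathcal N}$, where
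$$
\mathcal E_{\mathcal N}=\frac Pr\sum_{g=1}^r\mathbf E(\bar h_g-h_{i_g})(\hat w).
$$

Let $y_g\in\mathcal W$ be the conditional mean of $\hat w$ given $i_1,\dots,i_g$ and all selections outside $\mathcal N$. This is a martingale with $y_r=\hat w$. Put
$$
\sigma_g^2=\mathbf E\|y_g-y_{g-1}\|^2,\qquad\sigma^2=\sum_g\sigma_g^2=\mathbf E\|\hat w-y_0\|^2 .
$$

*Step 1: stability.* Redraw all selections in $\mathcal N$ independently, obtaining $\Phi'$ with minimizer $\hat w'$. Strong convexity gives
$$
\lambda\|\hat w-\hat w'\|^2\le(\Phi-\Phi')(\hat w')+(\Phi'-\Phi)(\hat w).
$$
The two sides have expectations $2\lambda\sigma^2$ and $2\mathcal E_{\mathcal N}$. By Lemma 1,
$$
P\bar\delta\sigma^2\le\mathcal E_{\mathcal N}/2 . \tag{10}
$$

*Step 2: one group.* The Hessians of $\bar h_g-h_{i_g}$ and of $\bar h_g-\bar h$ have norm at most $\bar\delta$. Linear terms in martingale increments have mean zero. Therefore
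$$
\mathbf E(\bar h_g-h_{i_g})(\hat w)\le\mathbf E(\bar h_g-h_{i_g})(y_g)+\tfrac12\bar\delta\sigma^2, \tag{11}
$$
$$
\mathbf E\bar h_g(y_g)\le\mathbf E\bar h_g(y_{g-1})+\mathbf ED_{\bar h}(y_g,y_{g-1})+\tfrac12\bar\delta\sigma_g^2 . \tag{12}
$$

Put $\vartheta=\log(1/\tau)$. If $i,j\in\mathcal N$ have the same label, then (7) shows that $\|\nabla^2h_i^\sharp-\nabla^2h_j^\sharp\|\le\vartheta\bar\delta$. A fraction $1/q$ of $\mathcal N$ has the label of $i$, and all the divergences $D_{h_j^\sharp}$ are nonnegative. Averaging over that fraction gives
$$
D_{h_i^\sharp}(z,y)\le qD_\psi(z,y)+\tfrac12\vartheta\bar\delta\|z-y\|^2 .
$$
Since $y_{g-1}$ is independent of $i_g$, Lemma 3 now yields
$$
\mathbf Eh_{i_g}(y_g)\ge(1-\eta)\mathbf E\bar h_g(y_{g-1})-\frac q\eta\mathbf ED_\psi(y_g,y_{g-1})-\frac{\vartheta\bar\delta}{2\eta}\sigma_g^2-e_g, \tag{13}
$$
where $e_g=4\tau L\,\mathbf E\big(\|y_{g-1}-v_{s(i_g)}\|^2+\|y_g-v_{s(i_g)}\|^2\big)$.

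*Step 3: summing over groups.* The divergences telescope:
$$
\sum_g\mathbf ED_{\bar h}(y_g,y_{g-1})\le a,\qquad
\sum_g\mathbf ED_\psi(y_g,y_{g-1})\le\mathbf E\psi(\hat w)\le2\vartheta a .
$$
By Jensen's inequality, $\frac1r\sum_g\mathbf E\bar h_g(y_{g-1})\le a$ and $\mathbf E\|y_g-u\|^2\le\mathbf E\|\hat w-u\|^2$. All labels are equally frequent in $\mathcal N$. With $A=\frac1q\sum_s\|v_s-u\|^2$, the choice of $\tau$ and (9) thus give
$$
\frac1r\sum_ge_g\le16\tau L\big(\mathbf E\|\hat w-u\|^2+A\big)\le\frac\eta2(2\mathcal E+\lambda A).
$$
Combining (11)–(13), we obtain
$$
\frac{\mathcal E_{\mathcal N}}P\le\Big(\eta+\frac1r+\frac{2q\vartheta}{\eta r}\Big)a+\frac{\bar\delta\sigma^2}2\Big(1+\frac1r+\frac\vartheta{\eta r}\Big)+\frac\eta2(2\mathcal E+\lambda A).
$$
By the choice of $r$, the first two terms total at most $2\eta a+\bar\delta\sigma^2$. Then (10) gives
$$
\mathcal E_{\mathcal N}\le4\eta Pa+\eta P(2\mathcal E+\lambda A).
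$$

*Step 4: summing over neighborhoods.* We have $\sum P\le1$ and $\sum Pa=\mathbf EH(\hat w)$. By (9),
$$
\mathcal E\le4\eta(\mathcal E+\Gamma)+\eta(2\mathcal E+\lambda A)\le6\eta\mathcal E+4\eta\mathcal L .
$$
Since $\eta\le1/30$, the claim follows. $\square$

### Proof of Lemma 5

Put $G=\frac1{q\lambda}\sum_s|\partial\Phi_s|(v_s^+)^2$.

In $\Phi_s$, replace each $f_i$ with $i\in S_s$ by its tangent plane at $v_s^+$. The result is $\lambda$-strongly convex and has the same value and gradient at $v_s^+$ as $\Phi_s$. The average of these $q$ functions is the new lower model. Applying (4) to each of them gives
$$
\Gamma^+\le\Psi(u)-\frac1q\sum_s\min\Phi_s+\frac G2 .
$$
Also by (4), $\|v_s^+-u\|\le|\partial\Phi_s|(v_s^+)/\lambda+\|\hat w_s-u\|$. Together with (9), these bounds yield
$$
\mathbf E\mathcal L^+\le5\mathcal E+\tfrac52\,\mathbf EG . \tag{14}
$$

It remains to bound $G$, allowing for the errors of the inner solves. Let $\rho=\max_s\|v_s-u\|$, so that $\lambda\rho^2\le q\mathcal L$. For $w\in\mathcal W$,
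$$
\|\nabla(\Phi_s-\Psi)(w)\|\le2L(\|w-u\|+\rho).
$$
Hence $\|\hat w_s-u\|\le2\kappa\rho$ and $\|v_1-\hat w_s\|\le3\kappa\rho$.

The solve in Step 2 of the round therefore gives $\|z-\hat w_1\|\le3\xi\kappa\rho$ and $\|z-u\|\le3\kappa\rho$. Using (4) for $\Phi_1$ and the gradient bound for $\Psi-\Phi_1$, we get
$$
\Psi(z)\le\Psi(\hat w_1)+30\xi\kappa^3\lambda\rho^2 . \tag{15}
$$

Let $v_s^\circ$ be the exact minimizer in Step 3. Then $\|v_s^\circ-\hat w_s\|\le\|z-\hat w_s\|\le5\kappa\rho$, so $\|v_1-v_s^\circ\|\le8\kappa\rho$. The definition of a solve and the optimality of $v_s^\circ$ give, respectively,
$$
|\partial\Phi_s|(v_s^+)\le q^2\lambda\big(\|v_s^\circ-z\|+24\xi\kappa\rho\big),\qquad
\frac{q^2\lambda}2\|v_s^\circ-z\|^2\le\Phi_s(z)-\min\Phi_s .
$$
Since the $\Phi_s$ average to $\Psi$,
$$
G\le4q^2\Big(\Psi(z)-\frac1q\sum_s\min\Phi_s\Big)+C\xi^2q^4\kappa^2\lambda\rho^2 .
$$
All blocks have the same law, so (15) gives $\mathbf EG\le4q^2\mathcal E+C\xi q^5\kappa^3\mathcal L$. By (14) and Lemma 4,
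$$
\mathbf E\mathcal L^+\le(55q^2\eta+C\xi q^5\kappa^3)\mathcal L\le\mathcal L/2
$$
for small $c_0$. $\square$

### Proof of Theorem 1

*Correctness.* By (4), $\|w-w_0\|\le\|w_0-u\|+|\partial\Psi|(w)/\lambda$. Any point that passes the test in Step 5 is therefore a valid output of a solve.

*Number of rounds.* By (6), the test succeeds whenever $\|v_1-u\|\le\frac\xi{8\kappa}\|w_0-u\|$. Initially $H(u)\le\frac L2\|w_0-u\|^2$ and $|\partial\Phi_0|(u)\le L\|w_0-u\|$, so $\mathcal L\le2\kappa^2\lambda\|w_0-u\|^2$.

By Lemma 5 and Markov's inequality, more than $t$ rounds are needed with probability at most $128q\kappa^4\xi^{-2}2^{-t}$. (If $w_0=u$, the first test succeeds.) The expected number of rounds is $O(b)$.

*Cost.* Let $t_\ell$ be the supremum of the expected cost of a solve at level $\ell$ with $\lambda\ge\max\{\mu,\lambda_\ell\}$. By (6), $t_0\le CbK$.

For $\ell\ge1$, note that $\lambda_{\ell-1}=(q/2)^2\lambda_\ell$. Conditionally on the past, the expected costs within a round are as follows.

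- Step 2 costs $O(bq\,t_{\ell-1}+Km_\ell)$, by Lemma 2.
- Step 3 costs at most $q\,t_{\ell-1}$, because its curvature exceeds $\lambda_{\ell-1}$.
- The memory update and the test cost $O(Km_\ell)$.

Thus $t_\ell\le Cb^2(q\,t_{\ell-1}+Km_\ell)$. Since $q=2m_\ell/m_{\ell-1}$, induction gives $t_J\le(Cb^2)^{J+1}Km_J$, with a larger $C$.

By Lemma 2, a solve at level $J$ with curvature $\mu$ then costs at most
$$
Cb\,(Cb^2)^{J+1}K\big(m_J+\sqrt{q\Lambda_k/\mu}\big).
$$
We have $m_J\le qk$, $K=O(q^7b^3)$ and $J\le1+\sqrt{\log k/\log b}$. This proves the first claim.

For $k=n$, the uniform weights belong to level $J$. Running $\lceil\log(1/\epsilon)\rceil$ successive solves and applying (4) proves the second claim. $\square$

### Proof of Lemma 6

Define $\rho_i>0$ by $\frac1n\sum_l(\rho_i-\delta_{il})_+=\theta$. The triangle inequality gives $\rho_i-\delta_{il}\le\rho_l$. Also $\rho_i\le L+\theta\le2L$.

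*The average radius $\bar\rho$ is at least $j\theta$.* Scan the points by increasing radius, adding $i$ to a set $Z$ if no earlier member lies within distance $2\rho_i$. Then $\delta(i,Z)\le2\rho_i$ for all $i$.

For $i\in Z$, the functions $l\mapsto(\rho_i-\delta_{il})_+$ have disjoint supports and are bounded by $\rho_l$. Hence $|Z|\theta\le\bar\rho$. If $\bar\rho<j\theta$, then $|Z|<j$ and $M(j)\le2\bar\rho<2j\theta=M(j)$, a contradiction.

*Ball growing.* Let $U$ be the set of remaining points, initially all of them. Choose $i\in U$ with the largest radius. Put $t=\rho_i/(2\nu)$ and $U_s=\{l\in U:\delta_{il}\le s\}$. Since $2^\nu>n$, some $s\in\{0,2t,\dots,2(\nu-1)t\}$ satisfies $|U_{s+2t}|\le2|U_s|$. Record the function
$$
l\mapsto(t-\delta(l,U_s))_+,
$$
remove $U_{s+2t}$ from $U$, and repeat until $U$ is empty.

The recorded functions are $1$-Lipschitz and at most $L$. Their supports are disjoint, because each later set lies at distance more than $2t$ from $U_s$ and has a parameter no larger than $t$.

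Each function is at most $(\rho_i-\delta_{il})_+$, so its average is at most $\theta$. Its average is also at least
$$
\frac{t|U_s|}n\ge\frac1{4\nu n}\sum_{l\in U_{s+2t}}\rho_l .
$$
The averages therefore total at least $j\theta/(4\nu)$.

*Merging.* A sum of nonnegative functions with disjoint supports equals their maximum, so merging preserves the Lipschitz property. Merge greedily into $m$ functions with averages in $[\theta,2\theta)$, discarding a remainder of average less than $\theta$. Scale each down to average $\theta$.

Then $2m+1>j/(4\nu)$, which proves the claim if $m\ge1$. If $m=0$, then $j<4\nu$, and the constant function $\theta$ suffices. $\square$

### Proof of Theorem 2

Take $w_0=0$. We prove the two terms separately.

*The term $n$.* Choose one index uniformly and give it the loss $\pm n\mu\langle e_1,w\rangle$, with a random sign. Let all other losses be zero. With at most $n/10$ calls, the index is missed with probability at least $0.9$. In that case the error is at least $\|w^*\|$ with conditional probability at least $1/2$. So $T(\epsilon)>n/10$.

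*The instance for the second term.* Apply Lemma 6 to an index $j$ attaining $\Lambda$. If $\Lambda=L$, use instead $m=1$ and $a_1\equiv\theta=L$. In both cases,
$$
m^2\theta\ge\Lambda/(288\nu^2). \tag{16}
$$
Define $\zeta\in(0,1)$ by $\zeta+1/\zeta=2+4\mu/\theta$. Then $\log(1/\zeta)\le2\sqrt{\mu/\theta}$.

Consider an algorithm making $T$ calls, and fix an integer $N>T$ and a number $\gamma>0$. Let $\phi$ be an even $C^2$ function with $0\le\phi''\le2$, with $\phi=0$ on $[-2\gamma,2\gamma]$, and with $\phi''=2$ outside $[-3\gamma,3\gamma]$. For $y\in\mathbb R^N$, set $y_0=1$ and
$$
\chi(y)=\frac18\Big[\sum_{t=1}^N\phi(y_t-y_{t-1})+(1-\zeta)\phi(y_N)\Big].
$$
Then $0\preceq\nabla^2\chi\preceq I$. As $\gamma\to0$, $\phi$ tends to the square function, and the minimizer of $\theta\chi+\frac\mu2\|\cdot\|^2$ over $\mathbb R^N$ tends to $(\zeta^t)_{t\le N}$.

Draw a uniformly random orthonormal family of $mN$ vectors in $\mathbb R^D$. Arrange them as the columns of $U_1,\dots,U_m\in\mathbb R^{D\times N}$, and define
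$$
f_i(w)=\sum_{s=1}^ma_s(i)\,\chi(U_s^\top w).
$$
The summands act on orthogonal subspaces, so $0\preceq\nabla^2f_i\preceq LI$ and (2) holds. Let $\mathcal W$ be the ball of radius $2\sqrt{mN}$ about the origin. For small $\gamma$, it contains $w^*$ in its interior. We may assume the output lies in $\mathcal W$, since projection only reduces the error.

*Each call advances one chain by one step.* The $a_s$ have disjoint supports, so each call involves at most one chain $s$. Consider a modified oracle that answers the $t$-th call involving chain $s$ using only the first $t$ terms of $\chi$. Regard that call as revealing column $t$ of $U_s$.

Given the revealed columns and the algorithm's randomness, each unrevealed column is uniform on the unit sphere orthogonal to the revealed ones. By Chebyshev's inequality, its inner product with the next query or the output exceeds $\gamma$ in absolute value with probability at most $4mN/(\gamma^2(D-mN))$.

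For large $D$, a union bound shows that with probability at least $0.9$ this never happens. On that event, all omitted terms and their gradients vanish. The true and modified runs then coincide.

*The error.* At least half of the chains receive at most $2T/m$ calls, and the output has coordinates of size at most $\gamma$ along their unrevealed columns. Choose $N$ large, then $\gamma$ small, then $D$ large. With probability at least $0.9$,
$$
\|w-w^*\|>\tfrac12\zeta^{2T/m}\|w^*\|\ge\tfrac12\exp\Big(-\frac{4T}m\sqrt{\frac\mu\theta}\Big)\|w^*\| .
$$
For $\epsilon\le1/4$, success therefore requires $T\ge\frac m8\sqrt{\theta/\mu}\,\log(1/\epsilon)$. Now apply (16). $\square$

### Proof of Theorem 3

Let $k=n_\epsilon$.

*Upper bound.* Classify all $n$ points by $\omega_i$ and by the nearest center in $Z_J$. Cut a class with value $\omega$ into pieces whose size is the largest power of two not exceeding $\max\{1,n/(100B\omega m_J)\}$. Cut the remainder according to the binary expansion of its size. This produces $O(b^2)m_J$ pieces.

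Independently for each piece, move all its weight to a uniformly random member. The resulting vector $p$ belongs to level $J$, and its mean is the uniform vector.

A piece of weight $P$ has diameter $\bar\delta\le2\omega M(m_J)$, and singletons have diameter zero. Thus $P\bar\delta\le M(m_J)/(50Bm_J)$ for every piece, and $\sum P\bar\delta\le2BM(m_J)$. By independence and (5),
$$
\mathbf E\Big\|\sum_i\Big(p_i-\frac1n\Big)\nabla f_i(w^*)\Big\|^2\le R^2\sum(P\bar\delta)^2\le\frac{R^2M(m_J)^2}{25m_J}\le\frac{(\epsilon\mu R)^2}{25}.
$$
By (4) and Markov's inequality, the minimizer of the reweighted problem lies within $\epsilon R/2$ of $w^*$ with probability at least $0.84$.

In that case, $O(\log(1/\epsilon))$ solves approximate it to within $\epsilon R/2$. Theorem 1 bounds their expected cost. Stopping at ten times that bound loses probability at most $0.1$.

*The term $n_\epsilon$.* Take $w_0=0$. At least one call is always needed, so we may assume $j:=\lfloor(k-1)/(384\nu)\rfloor\ge1$. By the minimality of $k$,
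$$
M(j)\ge M(k-1)>\epsilon\mu\sqrt{384\nu j}.
$$
The functions of Lemma 6 therefore satisfy $\theta\sqrt m/\mu\ge2\sqrt2\,\epsilon$. With independent random signs $\sigma_s$, set
$$
f_i(w)=\beta\sum_{s=1}^ma_s(i)\,\sigma_s\langle e_s,w\rangle ,
$$
where $\beta\le R/\sqrt2$ is chosen so that $\|w^*\|=\beta\theta\sqrt m/\mu=2\epsilon R$. Two gradients differ in at most two coordinates, so (5) holds.

Each call reveals at most one sign. After at most $m/10$ calls, with probability at least $1/2$ the output fails to have the correct sign in at least $0.45m$ coordinates. Its error then exceeds $\epsilon R$. Hence $T_R(\epsilon)\ge m/10\ge ck/\nu^2$.

*The term $\sqrt{\Lambda_k/\mu}$.* Use the chain instance of Theorem 2 with $\Lambda_k$ in place of $\Lambda$. If $\theta<\mu$, then $\Lambda_k=2j^2\theta$ for some $j\le k$. So $\sqrt{\Lambda_k/\mu}\le\sqrt2\,k$, and the previous bound suffices.

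Suppose $\theta\ge\mu$. Optimality gives $\theta\nabla\chi(U_s^\top w^*)=-\mu U_s^\top w^*$, so
$$
\|\nabla f_i(w^*)-\nabla f_l(w^*)\|\le\delta_{il}\|w^*\| .
$$
Rescaling $f_i(w)$ to $t^2f_i(w/t)$, and $\mathcal W$ accordingly, preserves all Hessian bounds and makes $\|w^*\|=R$ for a suitable $t$. Then (5) holds, and the proof of Theorem 2 gives $T_R(\epsilon)\ge c\sqrt{\Lambda_k/\mu}/\nu$. $\square$
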